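# Quadratic Growth in L¹ Excludes Chattering in Analytic Optimal Control

Claude

*Autonomous unpublished manuscript*

We consider optimal control problems of ordinary differential equations with real-analytic dynamics and running cost, a compact subanalytic control set, and $C^2$ initial-final cost and constraints. We prove that if the cost grows quadratically in the $L^1$ norm of the control at a normal Pontryagin minimum, then the control consists of finitely many analytic arcs, with convergent Puiseux expansions at the junctions. The control may be discontinuous, and no convexity, Legendre condition or qualification of the control constraints is assumed. The exponent 2 cannot be increased.

## 1. Introduction

This paper studies the regularity in time of optimal controls that satisfy a quadratic growth condition, in problems with constraints on the control and on the initial-final state.

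Bonnans and Osmolovskiĭ [2] characterized quadratic growth in $L^2$ for such problems, without linear independence of the active control constraints and without convexity of the Hamiltonian. Their results show that bounded strong quadratic growth makes the control continuous [2, Lemma 2.7 and Theorem 4.8]. They do not limit the number of changes of the active set. For discontinuous controls the natural growth is in $L^1$, as in Osmolovskii and Veliov [19]. Second-order theories for such controls usually assume finitely many arcs from the start; see Milyutin and Osmolovskiĭ [17] and Agrachev and Motta [1]. Analyticity alone does not justify this assumption, as Fuller [10] and Kupka [12] showed. For general analytic problems, Sussmann [24] obtains an optimal control that is analytic on an open dense set of times.

We prove that the finite structure follows from the growth. Let the dynamics and running cost be analytic and the control set compact and subanalytic. Suppose that a normal trajectory $\bar w$ satisfies
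$$J(w)\ge J(\bar w)+\alpha\|u-\bar u\|_1^2,\qquad \alpha>0,$$
for all feasible $w$ close to $\bar w$ in the sense of Pontryagin. Then $\bar u$ is a subanalytic function of time (Theorem 6.1). Quadratic growth in any $L^p$ norm implies this hypothesis, while growth of any order larger than 2 allows infinitely many junctions.

The closest finiteness results are those of Brunovský [3], Sussmann [23], Pang and Shen [20], and Shen [22]. They concern closed-loop equations made of analytic pieces that extend across their boundaries. Here the minimizer of the Hamiltonian need not have such pieces. It need not even be unique along the trajectory, so that no closed-loop equation is given.

Our main tool is an inequality for locally Lipschitz, globally subanalytic vector fields $X$ (Theorem 4.6). Let $\gamma$ be a solution along which $X$ is $C^1$ at almost all times. Then the number of its visits to a globally subanalytic set is at most a constant times $1+\int|DX(\gamma(t))|\,dt$, and the constant is uniform in globally subanalytic families. The bound uses the Jacobian only along the curve, and so it survives the passage to discontinuous limits. Novikov and Yakovenko [18] bound the oscillation of trajectories of polynomial fields. Comte and Yomdin [4] bound the rotation of trajectories of Lipschitz fields, and note that non-invariant submanifolds are poorly understood. The preprint [25] treats non-oscillation for analytic gradient fields and is not used here.

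Section 2 derives a sharp approximate Pontryagin principle from the growth condition. Section 3 collects tools from subanalytic geometry, and Section 4 proves the oscillation inequality. Section 5 applies it to curves generated by robust feedback laws. Section 6 contains the main theorem and examples.

## 2. Pontryagin minima with quadratic growth

### 2.1. Setting

A *trajectory* is a pair $w=(u,y)$, with $u$ measurable and $y$ Lipschitz, such that
$$\dot y(t)=f(u(t),y(t)),\qquad u(t)\in U,\qquad\text{for a.a. }t\in(0,T).$$
Write $\eta=(y(0),y(T))$ and $K=\{0\}\times\mathbb R_-^{r_2}\subset\mathbb R^{r_1+r_2}$. The problem is to find, among trajectories,
$$\operatorname{Min}\ J(w):=\int_0^T\ell(u,y)\,dt+\phi(\eta)\quad\text{subject to}\quad\Phi(\eta)\in K.\tag{P}$$
We assume throughout:

**(A)** $f$ and $\ell$ are real-analytic on $\mathbb R^m\times\mathbb R^n$, $\phi$ and $\Phi$ are $C^2$, and $U\subset\mathbb R^m$ is compact and subanalytic.

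Fix a feasible $\bar w$. Closeness of trajectories refers to the distance $\|u-\bar u\|_1+|y(0)-\bar y(0)|$. We call $\bar w$ *normal* if there is no $\mu\ne0$ in the normal cone $N_K(\Phi(\bar\eta))$ for which some $p$ satisfies
$$-\dot p=pf_y(\bar w),\qquad(-p(0),p(T))=\mu\Phi'(\bar\eta),\qquad pf(\bar w)=\min_{v\in U}pf(v,\bar y)\ \text{ a.e.}\tag{1}$$
Normality is automatic when the initial state is fixed and the final state is free.

**Definition 2.1.** Set $\pi(w):=\operatorname{dist}(\Phi(\eta),K)$. We say that $\bar w$ has *$L^1$ quadratic growth* if, for some $\alpha>0$,
$$\alpha\|u-\bar u\|_1^2\le J(w)-J(\bar w)\quad\text{for all feasible $w$ close to $\bar w$.}\tag{2}$$
It has *penalized $L^1$ quadratic growth* if, for some $\alpha>0$,
$$\alpha\|u-\bar u\|_1^2\le (J(w)-J(\bar w))_++\pi(w)\quad\text{for all trajectories $w$ close to $\bar w$.}\tag{3}$$

The right side of (3) is the violation function of Levitin, Milyutin and Osmolovskiĭ [14]. The next lemma is a standard exact penalty argument.

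**Lemma 2.2.** *If $\bar w$ is normal, then (2) implies (3), with another $\alpha$.*

**Proof.** We claim that near $\bar w$ the distance to the feasible set is $O(\pi(w))$. Otherwise there are $w_j\to\bar w$ at distance $d_j>j\pi(w_j)$ from it. Ekeland's principle [9] gives $w_j'$, within $d_j/2$ of $w_j$, that locally minimizes the sum of $\pi$ and $2/j$ times the distance to $w_j'$. Since $w_j'$ is infeasible, $\operatorname{dist}(\cdot,K)$ is $C^1$ near $\Phi(\eta_j')$, with a unit gradient $\mu_j$. Needle variations and variations of the initial state give (1) for $(w'_j,\mu_j)$, with errors $O(1/j)$. A subsequential limit contradicts normality.

Now apply (2) to a feasible point at distance $O(\pi(w))$ from $w$. Both sides of (2) are Lipschitz near $\bar w$, so (3) follows. □

### 2.2. A sharp approximate Pontryagin principle

By adding a state variable with derivative $\ell$, we may assume that $\ell=0$. Let the matrix $S(t)$ solve $\dot S=-Sf_y(\bar w)$, $S(0)=I$.

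**Proposition 2.3.** *Assume (3). There is $C$ such that, for every small $r>0$, there is $q:[0,T]\to\mathbb R^{n*}$, with $|q|\le C$ and total variation at most $Cr$, satisfying*
$$\int_0^TqS\,[f(u,\bar y)-f(\bar u,\bar y)]\,dt\ \ge\ 2r\|u-\bar u\|_1-r^2\tag{4}$$
*for all measurable $u$ with values in $U$. The constant depends only on $f,U,T,\alpha$ and on a bound for $\|\bar y\|_\infty$ and for the first two derivatives of $\phi,\Phi$ at $\bar\eta$.*

**Proof.** To a control $u$ and an initial state $y(0)$ associate
$$s=\|u-\bar u\|_1,\qquad z(t)=y(0)-\bar y(0)+\int_0^tS\,[f(u,\bar y)-f(\bar u,\bar y)]\,dt' .$$
Then $S^{-1}z$ is the Pontryagin linearization of [2, Section 2.3]. With $\delta y=y-\bar y$ we have
$$\delta\dot y=f_y(\bar w)\delta y+f(u,\bar y)-f(\bar w)+O\big((|u-\bar u|+|\delta y|)|\delta y|\big).$$
By Gronwall's lemma, $\|\delta y-S^{-1}z\|_\infty=O((s+\|z\|_\infty)\|z\|_\infty)$ near $\bar w$. Set $\Theta=(\phi-\phi(\bar\eta),\Phi)$. Expand (3) and absorb the term $s\|z\|_\infty$ by Young's inequality. For some $C_1\ge1$ and $\varepsilon>0$ we get $s^2\le\Psi(z)$ whenever $s+\|z\|_\infty\le2\varepsilon$, where $\Psi=\Psi_1+\Psi_2$ and
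$$\Psi_1(z)=C_1\operatorname{dist}\big(\Theta(\bar\eta)+\Theta'(\bar\eta)(z(0),S(T)^{-1}z(T)),\ \mathbb R_-\times K\big),\qquad\Psi_2(z)=C_1\|z\|_\infty^2 .$$

Let $\mathcal Z$ be the closure in $\mathbb R\times C([0,T];\mathbb R^n)$ of the set of all pairs $(s,z)$. It contains $0$. It is convex, as one sees by alternating rapidly between two controls. For $r\le\varepsilon/8$,
$$\Psi(z)\ge2rs-r^2\quad\text{on }\mathcal Z.$$
Indeed, this is clear if $s+\|z\|_\infty\le\varepsilon$. If $s+\|z\|_\infty=\varepsilon$, then $\Psi(z)\ge\varepsilon^2/4\ge2rs$. The inequality $\Psi(z)\ge2rs$ extends outwards along rays, because $\Psi$ is convex and $\Psi(0)=0$.

Two applications of the Hahn–Banach theorem give continuous affine functions $\Lambda_i\le\Psi_i$ with $\Lambda_1(z)+\Lambda_2(z)\ge2rs-r^2$ on $\mathcal Z$. We have $\Lambda_1(0)\le0$, and the linear part of $\Lambda_1$ is $\nu_0z(0)+\nu_1z(T)$ with $|\nu_1|\le C$. The linear part of $\Lambda_2$ is a measure $\lambda$, and $\Lambda_2(0)\le-\|\lambda\|^2/(4C_1)$. Evaluation at $0\in\mathcal Z$ gives $\|\lambda\|\le2\sqrt{C_1}\,r$. Finally take $z(0)=0$, integrate by parts, and set $q(t)=\nu_1+\lambda([t,T])$. □

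## 3. Subanalytic sets

### 3.1. Known facts

*Definable* means globally subanalytic. Compact subanalytic sets, and the restrictions of analytic functions to them, are definable. A *definable family* $(A_a)$ is the family of fibres of a definable set. A definable subset of $\mathbb R^j$ is *thin* if its dimension is less than $j$. We put $\operatorname{dist}(x,\emptyset)=\infty$.

We use the basic theory in [5, 8] freely. It includes stability under first-order definitions, definable choice, analytic cell decomposition and dimension theory. Boundaries of definable sets are thin, and each definable set is a Boolean combination of closed ones. The definable germs at $0^+$ are the convergent Puiseux series; we denote their set by $\mathcal P$. We also need four deeper results.

**(D1)** [13, Section 1]. A definable family of subsets of $\mathbb R^d$ is a finite union of definable families of the following kind. After one orthogonal change of coordinates, each nonempty member is the graph of a $C$-Lipschitz map on an open subset of some $\mathbb R^j$. Any two of its points $x_1,x_2$ are joined within it by a path of length at most $C|x_1-x_2|$. The constant $C$ depends only on $d$.

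**(D2)** [6, 16]. The Hausdorff limits of a bounded definable family of nonempty compact sets form a definable family.

**(D3)** [7, Corollary 2.15]. A definable function is given, on each piece of a finite definable partition, by a term. Terms are built from constants and coordinates by sums, products, reciprocals, roots, and functions analytic near a cube $[-1,1]^j$. Each operation is set to zero where it is undefined, or outside the cube.

**(D4)** [15]. For a definable function $g(a,s)$ with $s\in\mathbb R$, there is a finite definable partition on each piece of which $g=b(a)|s-\theta(a)|^\lambda v(a,s)$. Here $b,\theta$ are definable, $\lambda\in\mathbb Q$ and $\frac12\le v\le2$.

McShane's formula, applied to each component, extends a definable Lipschitz map definably to the whole space. The Lipschitz constant grows by a factor depending only on the dimension. We always use these extensions.

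### 3.2. Two gradient inequalities

The first inequality is known; compare [11, Corollary 2.2.2]. The second is a uniform variant of the Bochnak–Łojasiewicz inequality.

**Lemma 3.1.** *Let $(g_a)$ be a definable family of maps on $\mathbb R^j$, $j\ge1$. There are $C$ and a definable family of closed thin sets $Z_a$ such that, off $Z_a$, the map $g_a$ is $C^1$ and*
$$|Dg_a(x)|\operatorname{dist}(x,Z_a)\le C|g_a(x)|.$$

**Proof.** We may take $g$ scalar. Apply (D4) to each $\partial g/\partial x_i$ in the variable $x_i$. Let $Z_a$ contain the points near which $g_a$ is not $C^1$, the graphs $x_i=\theta$, and the boundaries of the pieces and of $\{\pm g_a>0\}$. Put $r=\operatorname{dist}(x,Z_a)$. On the segment $x+se_i$, $|s|\le r/2$, both $g_a$ and $\partial g_a/\partial x_i$ keep their signs, and the latter stays comparable to its value at $x$. Moving in the direction in which $|g_a|$ decreases gives the estimate. □

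**Lemma 3.2.** *Let $(g_a)$ be a definable family of $C^1$ maps on open sets $O_a\subset\mathbb R^d$. There are $C$ and a definable family of finite sets $\mathcal C_{a,b}$, $b\in\mathbb R^d$, such that*
$$\operatorname{dist}(g_a(x),\mathcal C_{a,b})\le C|Dg_a(x)|\,|x-b|\qquad\text{for all }x\in O_a .$$

**Proof.** By taking products we may assume that $g$ is scalar. For $s$ in its range, let $m(s)$ be the infimum of $|Dg(x)||x-b|$ on $\{g=s\}$. Given a definable $\tilde m>m$, choose definably $x(s)$ in this level set with $|Dg(x(s))||x(s)-b|<\tilde m(s)$. Apply Lemma 3.1 to $x(s)-b$ and use $Dg(x(s))x'(s)=1$. This gives a finite set $Z$ with $\operatorname{dist}(s,Z)\le C\tilde m(s)$. Both $C$ and the cardinality of $Z$ are bounded independently of all parameters.

The choice $\tilde m=m+\varepsilon$, with $\varepsilon$ as a parameter, shows that $m$ cannot vanish on an interval. So $m$ has finitely many zeros. Now take $\tilde m=2m$ away from these zeros, and add them to $Z$. □

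## 4. Oscillation of solutions of subanalytic differential equations

The aim of this section is Theorem 4.6. We treat all solutions at once, as a single germ, and compare it with germs that cannot oscillate. The language is adapted from Hardy fields [21], [7, Section 5]. The comparison of orders of magnitude is in the spirit of the valuation methods of [11].

### 4.1. Fields of germs

Let $(I_\nu)$ be a family of bounded intervals, and let $\Omega=\{(\nu,t):t\in I_\nu\}$. The *slices* of a subset of $\Omega$ are obtained by fixing $\nu$. The sets whose slices have a uniformly bounded number of connected components form a Boolean algebra $\mathcal B$. Fix an ultrafilter $\mathcal F$ of $\mathcal B$ containing no set all of whose slices are finite.

A *strip* is a member of $\mathcal F$ whose slices are open intervals, possibly empty. Every member of $\mathcal F$ contains a strip. A property holds *eventually* if it holds on a strip. A *germ* is a function on a strip, measurable in $t$, modulo eventual equality. Relations between germs are meant eventually, and derivatives are taken in $t$. We write $g\preceq h$ if $|g|\le C|h|$ for some real $C$, and $g\prec h$ if this holds for every real $C>0$.

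A nonnegative germ is *summable* if its integrals over the slices of some strip are uniformly bounded. By cutting the slices into boundedly many pieces, we can then make these integrals as small as we wish on a smaller strip.

A *field* is a set $\mathcal K$ of real germs that contains $\mathbb R$, is stable under definable functions, and whose elements are each eventually positive, negative or zero. Every element of a field has a limit in $[-\infty,\infty]$.

A *$\mathcal K$-set* is $A_b$, where $(A_a)$ is a definable family and $b$ is a tuple from $\mathcal K$. We define *$\mathcal K$-maps* in the same way. A first-order statement about such objects is eventually true or eventually false. In particular a $\mathcal K$-set has a dimension. If it is nonempty, it contains a point with coordinates in $\mathcal K$. We denote by $\mathcal K\langle\xi\rangle$ the set of values of real $\mathcal K$-maps at a germ $\xi$.

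A *Hardy field* is a field of $C^1$ germs that is stable under differentiation.

**Lemma 4.1.** *There is a Hardy field that contains every $C^1$ germ whose derivative it contains.*

**Proof.** Take a maximal Hardy field $\mathcal H$, and let $\dot g\in\mathcal H$. For $b\in\mathcal H$, the germ $g-b$ is monotone on the slices of a strip, so it has an eventual sign. Hence, for each tuple $b$ from $\mathcal H$ and each cell decomposition, $(b,g)$ eventually lies in one cell. It follows that $\mathcal H\langle g\rangle$ is a field. By $C^1$ cell decomposition and the chain rule it is a Hardy field. Maximality gives $g\in\mathcal H$. □

Fix a Hardy field $\mathcal H$, for now arbitrary. A vector germ $g$ is *tame* if for every $\varepsilon>0$ there is a tuple $\beta$ from $\mathcal H$ with $|g-\beta|\le\varepsilon|g|$. A tame real germ has an eventual sign. So if all elements of $\mathcal H\langle\xi\rangle$ are tame, they form a field. We call such a field *tame*.

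**Lemma 4.2.** *Let $\mathcal K$ be a tame field and $\xi$ a germ in $\mathbb R^j$. Suppose that for each thin $\mathcal K$-set $Z\subset\mathbb R^j$ and each $\varepsilon>0$ there is $\zeta$ such that $\mathcal K\langle\zeta\rangle$ is tame and $|\xi-\zeta|<\varepsilon\operatorname{dist}(\zeta,Z)$. Then $\mathcal K\langle\xi\rangle$ is tame.*

**Proof.** For a $\mathcal K$-map $g$, take $Z$ and $C$ from Lemma 3.1. If $\varepsilon\le\frac12$, integration along the segment gives $|g(\xi)-g(\zeta)|\le(e^{2C\varepsilon}-1)|g(\zeta)|$, and $g(\zeta)$ is tame. □

### 4.2. An induction on dimension

Let $\gamma$ be a $C^1$ germ in $\mathbb R^d$. A *splitting* is a system of orthonormal coordinates $x=(x',x'')\in\mathbb R^j\times\mathbb R^{d-j}$ such that

- $\mathcal K:=\mathcal H\langle\gamma'\rangle$ is tame, and
- $\operatorname{dist}(\gamma',Z)>0$ for every thin $\mathcal H$-set $Z\subset\mathbb R^j$.

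Given a splitting, a germ $h$ is *negligible* if $h\prec\operatorname{dist}(\gamma',Z)$ for all these $Z$. When $j=0$, every germ is negligible.

An $\mathcal H$-set containing $\gamma'$ contains a neighbourhood of $\gamma'$, since its boundary is thin. So each $b\in\mathcal K$ can be written as $g(\beta,\gamma')$, with $\beta$ from $\mathcal H$ and $g$ definable and $C^1$ near $(\beta,\gamma')$. Moreover $\nabla b:=g_{x'}(\beta,\gamma')$ does not depend on this representation. The chain rule gives
$$\dot b-\nabla b\,\dot\gamma'=g_\beta(\beta,\gamma')\dot\beta\in\mathcal K.\tag{5}$$
By Lemma 3.1, for tuples $b$ from $\mathcal K$,
$$|h|\,|\nabla b|\prec b\ \text{ if $h$ is negligible},\qquad\nabla b\prec1\ \text{ if $b$ is negligible.}\tag{6}$$
Consider the following property.

**(T)** For every splitting and every $b\in\mathcal K^d$ with $\nabla b\preceq1$ and $\gamma-b$ negligible, the germ $\gamma-b$ is tame.

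**Proposition 4.3.** *If (T) holds, then $\mathcal H\langle\gamma\rangle$ is tame.*

**Proof.** Say that $j$ is *attained* if there is a germ $\zeta$ in $\mathbb R^d$ such that

- $\mathcal H\langle\zeta\rangle$ is tame and $\zeta$ lies in an $\mathcal H$-set of dimension $j$, and
- $\operatorname{dist}(\zeta,Z)>0$ and $\gamma-\zeta\prec\operatorname{dist}(\zeta,Z)$ for all $\mathcal H$-sets $Z$ of dimension less than $j$.

The value $0$ is attained, with $\zeta=0$. Let $j$ be the largest attained value.

*Step 1: a splitting.* By (D1), in suitable coordinates $\zeta=(\zeta',\varphi(\zeta'))$, where $\varphi$ is a $C$-Lipschitz $\mathcal H$-map on $\mathbb R^j$. Let $Z\subset\mathbb R^j$ be a thin $\mathcal H$-set. Applying the second property to the graph of $\varphi$ over $Z$, we see that $\operatorname{dist}(\zeta',Z)>0$ and $\gamma-\zeta\prec\operatorname{dist}(\zeta',Z)$. By Lemma 4.2 the coordinates form a splitting, and $\gamma''-\varphi(\gamma')$ is negligible.

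Let $\mathcal A$ be the nonempty set of $b\in\mathcal K^{d-j}$ for which $\gamma''-b$ is negligible. By (6), applied to $b-\varphi(\gamma')$, each $b\in\mathcal A$ has $|\nabla b|\le C+1$. By (T), $\gamma''-b$ is tame. If one of these differences is zero, then $\mathcal H\langle\gamma\rangle=\mathcal K$ and we are done. Suppose that none is zero.

*Step 2: a larger tame field.* Let $\mathcal R$ be the set of negligible $\rho\in\mathcal H$ such that $|\gamma''-b|\le\rho$ for some $b\in\mathcal A$. Its elements are positive. By tameness of the differences, $\mathcal R$ is nonempty and stable under multiplication by positive reals.

Call a $\mathcal K$-set $Y\subset\mathbb R^{d-j}$ *far* if $\operatorname{dist}(\gamma'',Y)\ge\rho$ for some $\rho\in\mathcal R$. Call it *near* if $\operatorname{dist}(\gamma'',Y)\le\rho$ for all $\rho\in\mathcal R$. Each $Y$ is far or near. Indeed, if $\operatorname{dist}(b,Y)\ge2\rho$ for one pair $(\rho,b)$ as above, then $Y$ is far. Otherwise $\operatorname{dist}(\gamma'',Y)\le3\rho$ for all $\rho\in\mathcal R$.

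The whole space is near, and finite unions of far sets are far. No point $b$ is near: it would belong to $\mathcal A$, and then some $\rho\in\mathcal R$ would satisfy $\rho<|\gamma''-b|$. So the least dimension $l$ of a near set is at least 1. By (D1), after an orthogonal change of $x''$, the graph of a Lipschitz $\mathcal K$-map $\chi$ on $\mathbb R^l$ is near. Let $\xi$ consist of the first $l$ coordinates of $\gamma''$, and set $\zeta_*=(\gamma',\xi,\chi(\xi))$. Then
$$\gamma-\zeta_*\prec\rho\qquad\text{for all }\rho\in\mathcal R.\tag{7}$$
If $Z\subset\mathbb R^l$ is a thin $\mathcal K$-set, the graph of $\chi$ over $Z$ is far. With (7) this gives $\operatorname{dist}(\xi,Z)\ge\rho$ for some $\rho\in\mathcal R$. Points of $\mathcal K^l$ approximate $\xi$ within $\varepsilon\rho$, for any $\varepsilon>0$. By Lemma 4.2, $\mathcal K\langle\xi\rangle=\mathcal H\langle\zeta_*\rangle$ is tame. Also $\zeta_*$ lies in the graph of an $\mathcal H$-map on $\mathbb R^{j+l}$.

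*Step 3: $j+l$ is attained.* Let $Z\subset\mathbb R^d$ be an $\mathcal H$-set of dimension less than $j+l$. Its fibres $Z_{x'}$ have dimension less than $l$ outside a thin set of $x'$, so $Z_{\gamma'}$ is far. Choose $\rho\in\mathcal R$ and an $\mathcal H$-map $\psi$ with
$$|\gamma''-\psi(\gamma')|\le\rho,\qquad\operatorname{dist}(\psi(\gamma'),Z_{\gamma'})>2\rho.$$
Consider the points $x'$ near which $\psi$ is $C^1$, and at which $|D\psi|\le C+1$ and $\operatorname{dist}(\psi(x'),Z_{x'})>2\rho$. They form an $\mathcal H$-set containing $\gamma'$. Its boundary is thin and $\rho$ is negligible, so it contains the ball $B(\gamma',\rho)$. For $x\in Z$ with $x'$ in this ball,
$$2\rho<|x''-\psi(x')|\le|x''-\gamma''|+\rho+(C+1)|x'-\gamma'|.$$
Hence $\operatorname{dist}(\gamma,Z)\ge\rho/(C+2)$. By (7), $\zeta_*$ shows that $j+l$ is attained. This contradicts the choice of $j$. □

### 4.3. Use of the differential equation

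Now let $\mathcal H$ be as in Lemma 4.1. It contains all germs that depend on $\nu$ only.

**Lemma 4.4.** *Let $h$ be a $C^1$ germ and $e$ a tame germ. Suppose that for each $\varepsilon>0$ there is a summable $k$ with $|\dot h-e|\le\varepsilon|e|+k|h|$ a.e. Then $h$ is tame. Moreover, for $s<t$ in any slice of a suitable strip,*
$$\int_s^t|e|\le3\,(|h(s)|+|h(t)|).$$

**Proof.** Fix $\varepsilon\le1/9$. There are $\rho\ge0$ in $\mathcal H$, a real unit vector $v$ and a strip on which
$$|e|\le(1+\varepsilon)\rho,\qquad|\dot h-\rho v|\le\varepsilon\rho+k|h|,\qquad\int k\le\varepsilon.$$
For $s,t$ in one slice put $R=\int_s^t\rho$. Between $s$ and $t$ we have $|h|\le2(|h(s)|+|R|)$. Therefore
$$|h(t)-h(s)-Rv|\le3\varepsilon(|h(s)|+|R|),\qquad|R|\le2(|h(s)|+|h(t)|).$$
This proves the integral estimate.

On each slice let $s$ run through a minimizing sequence for $|h|$, with $s\to t_0$ and $h(s)\to h_0$. In the limit,
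$$\Big|h(t)-h_0-v\int_{t_0}^t\rho\Big|\le15\varepsilon|h(t)|.$$
The germ $h_0+v\int_{t_0}^t\rho$ has derivative $\rho v$, so its components belong to $\mathcal H$. □

Let $(X_a)$ be a definable family of locally Lipschitz vector fields on $\mathbb R^d$. Let $O_a$ be the open set of points near which $X_a$ is $C^1$; its complement is thin. A solution of $\dot\gamma=X_a(\gamma)$ on a compact interval is *regular* if $\gamma(t)\in O_a$ for a.a. $t$.

**Lemma 4.5.** *For each $\nu$, let $\gamma(\nu,\cdot)$ be a regular solution on $I_\nu$, with parameter $a(\nu)$, such that $\int|DX_a(\gamma)|\,dt\le1$. Then (T) holds.*

**Proof.** We drop the index $a$. Take a splitting and $b$ as in (T), and set $h=\gamma-b$.

*Step 1: finitely many candidate velocities.* Lemma 3.2 gives a finite set $\mathcal C\subset\mathcal K^d$ such that
$$\operatorname{dist}(X(x),\mathcal C)\le C|DX(x)|\,|x-b|\qquad\text{for all }x\in O.\tag{8}$$
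Call a nonempty $\mathcal C'\subset\mathcal C$ *sufficient* if $\operatorname{dist}(\dot\gamma,\mathcal C')\le k|h|$ a.e., for some summable $k$. By (8), $\mathcal C$ is sufficient. Fix a minimal sufficient set $\mathcal C'$, and $\sigma\in\mathcal H$ with $\operatorname{diam}\mathcal C'\le\sigma\le2\operatorname{diam}\mathcal C'$.

For $c=(c',c'')\in\mathcal C'$ and $g\in\mathcal K$, define
$$\partial g:=\dot g-\nabla g\,(\dot\gamma'-c').$$
By (5), $\partial g\in\mathcal K$. The operator $\partial$ obeys the chain rule, and
$$|\dot g-\partial g|\le|\nabla g|\,(\sigma+k|h|).\tag{9}$$
Hence $e:=c-\partial b\in\mathcal K^d$ satisfies $|\dot h-e|\le(1+|\nabla b|)(\sigma+k|h|)$. If $\sigma\prec e$ for some $c$, which includes the case $\sigma=0$, then $h$ is tame by Lemma 4.4.

We show that the opposite case is impossible. In that case $\mathcal C'$ has at least two points, $\sigma>0$, and $e\preceq\sigma$ for every $c\in\mathcal C'$. After enlarging $k$,
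$$|\dot h|\le C_1\sigma+k|h|.\tag{10}$$

*Step 2: shells.* Choose a real $\theta\in(0,1/16)$ such that each distance between points of $\mathcal C$ is either at most $\theta\sigma/2$ or at least $3\theta\sigma$. This is possible because the ratios of these distances to $\sigma$ have limits. Fix $c\in\mathcal C'$ and set
$$v(x)=\frac{X(x)-c}\sigma,\qquad Q(x)=DX(x)X(x)-\partial c-\dot\sigma\,v(x).$$
The *shell* is the set of $x\in O$ with $\theta\le|v(x)|\le2\theta$. By (8), on the shell,
$$\sigma\le C_2|DX(x)|\,|x-b|.\tag{11}$$
For a real $M$, let $Y$ be the $\mathcal K$-set of points of the shell at which
$$|Q(x)|+\sigma|\nabla c|>M\sigma|DX(x)|.\tag{12}$$

*Step 3: for large $M$, eventually $\gamma\notin Y$.* We may assume that $Y$ is nonempty. By (11) and the local Lipschitz property, $\operatorname{dist}(b,Y)>0$. Choose $x\in Y$, with coordinates in $\mathcal K$, such that $\xi:=x-b$ has norm $\rho\le2\operatorname{dist}(b,Y)$. It suffices to prove that $|h|\le\rho/4$. If $\rho$ is not negligible, then $h\prec\rho$. So assume that $\rho$ is negligible.

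Write $v=v(x)\in\mathcal K^d$. Applying $\nabla$ and $\partial$ to $X(x)=c+\sigma v$ gives
$$\nabla c=DX(x)(\nabla b+\nabla\xi)-\sigma\nabla v,\qquad Q(x)=DX(x)(e+\sigma v-\partial\xi)+\sigma\,\partial v.$$
By (6), $\nabla\xi\prec1$ and $\rho\nabla v\prec1$. With (11) and (12) we obtain
$$M\sigma\le C_3\sigma+|\partial\xi|+C_2\rho|\partial v|,$$
where $C_3$ does not depend on $M$. Put $z=(\xi,\rho v)$. Then $\rho\le|z|\le2\rho$. Since $|\partial\rho|\le|\partial\xi|$, we have $\rho|\partial v|\le2|\partial z|$. Thus
$$(M-C_3)\sigma\le(1+2C_2)|\partial z|.$$
For $M>C_3$, (6) gives $\sigma\nabla z\prec\partial z$ and $|h|\nabla z\prec z$. By (9), Lemma 4.4 applies to the pair $(z,\partial z)$. If $M$ was chosen large in terms of $C_1,C_2,C_3$, it follows that on a strip
$$C_1\Big|\int_s^t\sigma\Big|\le\frac{\rho(s)+\rho(t)}{100}.\tag{13}$$

Shrink the strip so that $\int k\le1/10$ and $\tilde\rho\le\rho\le2\tilde\rho$, with $\tilde\rho\in\mathcal H$ monotone on slices. Say $\tilde\rho$ is nondecreasing; the other case is symmetric. Suppose that $|h(t)|>\rho(t)/4$ at some point. For $s\le t$ in the same slice, (13) gives $C_1\int_s^t\sigma\le|h(t)|/8$. Then (10) gives $|h(s)-h(t)|\le|h(t)|/2$, and hence
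$$C_1\int_s^t\frac{\sigma}{|h|}\le\frac14.$$
Let $E$ be the set of points of the strip lying at or before such a time $t$. Its slices are intervals, so $E\in\mathcal B$. If $E\in\mathcal F$, then $\sigma/|h|$ is summable and $\{c\}$ is sufficient, against minimality. So $E\notin\mathcal F$, and eventually $|h|\le\rho/4$.

*Step 4: conclusion.* The function $v(\gamma)$ is locally Lipschitz in $t$, and a.e.
$$\sigma\frac d{dt}v(\gamma)=Q(\gamma)-\nabla c\,(\dot\gamma'-c').$$
By Step 3, $|\frac d{dt}v(\gamma)|\le M|DX(\gamma)|$ at almost all times at which $\theta\le|v(\gamma)|\le2\theta$. On a strip where $\int|DX(\gamma)|<\theta/M$, the function $|v(\gamma)|$ therefore cannot cross $[\theta,2\theta]$. Sorting the slices into two classes, we find that for each $c\in\mathcal C'$ one of the inequalities
$$|\dot\gamma-c|<2\theta\sigma,\qquad|\dot\gamma-c|>\theta\sigma$$
holds eventually.

Suppose that the first holds for some $c$. A point of $\mathcal C'$ farthest from $c$ is at distance at least $\sigma/4>4\theta\sigma$ from $c$. It is never the nearest point to $\dot\gamma$, so it can be removed. If the second holds for all $c$, then $\theta\sigma\le k|h|$ and any single point of $\mathcal C'$ is sufficient. Both cases contradict minimality. □

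**Theorem 4.6 (Oscillation inequality).** *Let $(X_a)$ be a definable family of locally Lipschitz vector fields on $\mathbb R^d$, and $(A_a)$ a definable family of subsets of $\mathbb R^d$. There is $N$ such that, for every $a$ and every regular solution $\gamma:I\to\mathbb R^d$, the number of connected components of $\gamma^{-1}(A_a)$ is at most*
$$N\Big(1+\int_I|DX_a(\gamma(t))|\,dt\Big).$$

**Proof.** By subdividing $I$, it suffices to treat the solutions for which the integral is at most 1. Let $\nu$ index all of them, with their parameters, and let $G=\{\gamma\in A_a\}\subset\Omega$. We must show that $G\in\mathcal B$.

If not, the sets $E\in\mathcal B$ with $E\cap G\in\mathcal B$ form a proper ideal. It contains the members of $\mathcal B$ with finite slices. Take an ultrafilter $\mathcal F$ disjoint from this ideal. By Lemma 4.5 and Proposition 4.3, the indicator function of $G$ is tame. So it is constant on some $E\in\mathcal F$. This $E$ belongs to the ideal, a contradiction. □

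## 5. Curves generated by robust feedback laws

We now allow the vector field to be discontinuous, and to change with the accuracy required. The main result of the section is Theorem 5.3.

**Definition 5.1.** Let $X:\mathbb R^p\times\mathbb R^d\to\mathbb R^d$ be bounded and definable. A Lipschitz curve $\gamma:[0,T]\to\mathbb R^d$ is *$L$-robust* for $X$ if $|\gamma|\le L$ and if, for arbitrarily small $r>0$, there is a step function $a(t)$, with at most $L$ steps, such that
$$\int_0^T\omega(t)\,dt\le Lr,\qquad\text{where }\ \omega(t):=\sup_{|x-\gamma(t)|\le r}|X(a(t),x)-\dot\gamma(t)|.\tag{14}$$

In the proofs we append $t$ to $\gamma$ as a coordinate.

### 5.1. Number of arcs

**Proposition 5.2.** *An $L$-robust curve is analytic outside a finite set, whose cardinality is bounded in terms of $X,L,T$. For definable $A\subset\mathbb R^{2d}$, the number of components of the set of remaining times at which $(\gamma,\dot\gamma)\in A$ is bounded in terms of $X,L,T,A$.*

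**Proof.** *Step 1: regularization.* Put $s=r/5$. For each component $g$ of $X(a,\cdot)$ define
$$\underline g(y)=\inf_{B(y,2s)}g,\qquad\tilde g(x)=\sup_{|y-x|\le2s}\Big[g(y)-\big(g(y)-\underline g(y)\big)\frac{|x-y|}s\Big].$$
Then $g(x)\le\tilde g(x)\le\sup_{B(x,2s)}g$. Points with $s\le|y-x|\le2s$ contribute at most $\underline g(y)\le g(x)$. Near a given $x_0$, the supremum can therefore be taken over the fixed ball $B(x_0,3s/2)$. So $\tilde g$ is Lipschitz near $x_0$, with constant at most $s^{-1}\operatorname{osc}_{B(x_0,4s)}g$.

We obtain a definable family of bounded Lipschitz fields $\tilde X_{a,r}$. On $B(\gamma(t),s)$ they satisfy
$$|\tilde X_{a(t),r}-\dot\gamma(t)|\le\sqrt d\,\omega(t),\qquad|D\tilde X_{a(t),r}|\le2\sqrt d\,\omega(t)/s.$$
By (14), we can cut $[0,T]$ into boundedly many intervals on which $a$ is constant and $\sqrt d\int\omega\le s/2$. On each of them, let $\gamma_r$ be a solution for $\tilde X_{a,r}$ that starts within $s/4$ of $\gamma$. It stays within $s$ of $\gamma$. The flow is bi-Lipschitz, so by Fubini's theorem almost every starting point gives a regular solution, and we choose such a point. Then $k_r:=|D\tilde X_{a,r}(\gamma_r)|$ has integral at most 1 on each interval.

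As $r\to0$, we have $\gamma_r\to\gamma$ uniformly and $\dot\gamma_r\to\dot\gamma$ in $L^1$. Along a sequence, $\dot\gamma_r\to\dot\gamma$ on a set $G$ of full measure.

*Step 2: bounded alternation.* Let $(A_b)$ be a definable family of closed subsets of $\mathbb R^{2d}$. Apply Theorem 4.6 to the sets $\{x:\operatorname{dist}((x,\tilde X_{a,r}(x)),A_b)<\theta\}$, with parameters $(a,r,b,\theta)$, and let $r\to0$. This bounds, uniformly in $b$ and $\theta$, the length of an increasing sequence in $G$ along which $\operatorname{dist}((\gamma,\dot\gamma),A_b)$ is alternately smaller and larger than $\theta$.

Hence membership of $(\gamma,\dot\gamma)$ in $A_b$ changes boundedly often along $G$. By density of $G$, the same holds along any open set where $\gamma$ is $C^1$. It holds along all of $[0,T]$ if $A_b$ constrains only the position. Taking Boolean combinations, we may drop the assumption that $A_b$ is closed. The second assertion of the proposition will thus follow from the first.

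*Step 3: a limiting equation.* Identify $[0,\infty]$ semialgebraically with $[0,1]$. Consider the triples $(x,\tilde X_{a,r}(x),c)$, where $a$ is a value of the step function, $x$ lies in a fixed large ball, $\tilde X_{a,r}$ is $C^1$ near $x$, and $|D\tilde X_{a,r}(x)|\le c\le\infty$. Let $\Sigma_r$ be the closure of this set. Along a subsequence, $\Sigma_r$ has a Hausdorff limit $\Sigma$. By (D2), $\Sigma$ belongs to a definable family determined by $X,L,T$. Put
$$\kappa(x,v)=\inf\{c:(x,v,c)\in\Sigma\}.$$
Then $\kappa(\gamma,\dot\gamma)\le\liminf k_r$ a.e., and Fatou's lemma gives
$$\int_0^T\kappa(\gamma,\dot\gamma)\,dt<\infty.\tag{15}$$

Let $c$ be finite. By (D1), the set of $C^1$ points where $|D\tilde X_{a,r}|\le c$ splits into boundedly many pieces on which $\tilde X_{a,r}$ is $Cc$-Lipschitz. Passing to the limit, we cover $\{\kappa<c\}$ by finitely many closed graphs of $Cc$-Lipschitz maps.

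Take an analytic cell decomposition of the $(x,v)$-space, uniformly in $\Sigma$, such that on each cell $\kappa$ is either infinite, or finite and continuous. Let $\Gamma$ be a cell of the second kind. In $\Gamma\cap\{\kappa<c\}$, the relative interiors of the traces of those graphs have dense union. So the tangent vectors of $\Gamma$ satisfy $|dv|\le C\kappa|dx|$. Therefore $\Gamma$ is the graph of an analytic map $V$ on an analytic cell $\Gamma_0$, and
$$|DV(x)|\le C\kappa(x,V(x))\quad\text{on }\Gamma_0.\tag{16}$$

By Step 2, after removing boundedly many times we are left with open intervals on each of which $(\gamma,\dot\gamma)$ lies a.e. in one cell $\Gamma$, and $\gamma$ lies everywhere in its projection. By (15) the cell is of the second kind. So $\dot\gamma=V(\gamma)$ there. Since $V$ extends locally to an analytic field, $\gamma$ is analytic on the interval. □

### 5.2. Expansions at the junctions

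**Theorem 5.3.** *An $L$-robust curve is definable.*

**Proof.** It suffices to show that $\gamma$ is given by convergent Puiseux series at each end of the arcs just found. By symmetry, consider an arc $(0,t_1)$ and $t\to0^+$. We use Sections 4.1 and 4.2 with this single interval, the ultrafilter of right neighbourhoods of $0$, and $\mathcal H=\mathcal P$. A germ is now tame exactly when it is zero or equivalent to $vt^\mu$, with $v\ne0$ and $\mu\in\mathbb Q$.

By Step 2 above, every definable function of $(t,\gamma(t))$ has an eventual sign, and hence a limit. Put $k=\kappa(\gamma,V(\gamma))$. We shall use the following remark twice.

(∗) If $k\le\theta$ with $\theta\in\mathcal P$, then $\dot\gamma=Y(t,\gamma)$ for a definable $Y$ that is $C\theta(t)$-Lipschitz in $x\in\mathbb R^d$. The constant $C$ depends only on $d$.

To see this, apply (D1) to the sets $\{x\in\Gamma_0:\kappa(x,V(x))\le\theta(t)\}$. One piece eventually contains $\gamma(t)$. By (16), $V$ is Lipschitz on this piece, and we extend it.

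*Step 1: tameness.* We check (T). Let $h=\gamma-b$. If $\gamma(0)-b$ does not tend to 0, then $h$ is equivalent to it, and so is tame. Otherwise $h=O(t^\lambda)$ for some $\lambda>0$.

By (15), the limit of $tk(t)$ is zero. So (∗) applies with $\theta=\varepsilon/t$, for any $\varepsilon>0$. Using (5) and $\nabla b\preceq1$, we find $e\in\mathcal K^d$ with
$$|\dot h-e|\le\frac\lambda{2t}|h|,\qquad\text{and hence}\qquad t^{-\lambda/2}|h(t)|\le\int_0^ts^{-\lambda/2}|e(s)|\,ds.$$
If $e=0$, then $h=0$. Otherwise $e\sim vt^{\mu-1}$ with $v\neq0$. We cannot have $h=o(t^\mu)$, since that would give $\dot h\sim vt^{\mu-1}$. In particular $\mu\ge\lambda$, and the last display gives $h=O(t^\mu)$. So $h/t^\mu$ has a finite nonzero limit. This proves (T). By Proposition 4.3, $\mathcal P\langle\gamma\rangle$ is tame.

*Step 2: approximation to all orders.* The germ $k$ is tame and integrable, so $k\le t^{\delta-1}$ for some rational $\delta>0$. Let $j$ be the least dimension of a $\mathcal P$-set containing $\gamma$. If $j=0$ we are done. Otherwise, by (D1), in suitable coordinates $\gamma=(\xi,\chi(t,\xi))$, with $\xi\in\mathbb R^j$ and $\chi$ definable and uniformly Lipschitz in $\xi$. By minimality of $j$ and tameness,
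$$\text{the distance from $\xi$ to any thin $\mathcal P$-set is at least a power of }t.\tag{17}$$
By (∗), $\dot\xi=Y_0(t,\xi)$, where $Y_0$ is definable and $Ct^{\delta-1}$-Lipschitz in $\xi$. Consider the Picard iterates
$$P_0=\xi(0),\qquad P_{i+1}=\xi(0)+\int_0^tY_0(s,P_i)\,ds.$$
By induction, $\xi-P_i=O(t^{1+i\delta})$ and the integrands are bounded, so that $P_i\in\mathcal P^j$. Also $Y_0(t,P_i)-\dot P_i=O(t^{i\delta})$.

*Step 3: analytic form near $\xi$.* Call a definable function $g(t,x)$ *expandable* if, for every large integer $\mu$ and every $P\in\mathcal P^j$ with $\xi-P=o(t^\mu)$,
$$g(t,P(t)+t^\mu w)=t^\lambda G(t^{1/n},w)\quad\text{for small $t>0$ and small }w,\tag{18}$$
with some $\lambda\in\mathbb Q$, some integer $n\ge1$, and $G$ analytic at the origin.

We claim that for large $\mu$ one can then take either $G=0$ or $G(0)\ne0$. Fix one representation (18). If $g(t,\xi)=0$, then by (17) $g(t,\cdot)$ vanishes near $\xi(t)$, so $G=0$. Otherwise $g(t,\xi)\sim ct^{\lambda'}$ with $c\ne0$. Let $\mu'>\mu+|\lambda'-\lambda|$ and $\xi-P'=o(t^{\mu'})$. Then (18) gives
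$$g(t,P'+t^{\mu'}w)=g(t,\xi)+O(t^{\lambda+\mu'-\mu})\sim ct^{\lambda'},$$
uniformly for small $w$. So $t^{\lambda'}$ can be factored out of the representation for $(\mu',P')$, leaving the value $c$ at the origin. This proves the claim.

Constants and coordinates are expandable, and so are sums and products of expandable functions. By the claim, so are their reciprocals and roots. The same holds for a restricted analytic function of expandable functions $g_i$. Indeed, the signs of $1\pm g_i$ are constant in the region of (18), and if $|g_i|\le1$ then $g_i$ is analytic in $(t^{1/n},w)$. By (17), for large $\mu$ this region lies in one piece of any given definable partition. By (D3), every definable function is therefore expandable.

*Step 4: convergence.* Choose $\mu$ large, and then $P=P_i$ with $i$ large. By Step 3,
$$F(\tau,w):=t^{1-\mu}\big[Y_0(t,P+t^\mu w)-\dot P\big],\qquad t=\tau^n,$$
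is analytic at the origin after multiplication by a power of $\tau$. By Step 2 it is $O(t^\delta)$. So $F$ is analytic and $F(0,\cdot)=0$.

The function $w=(\xi-P)/t^\mu$ tends to 0 and satisfies $t\dot w+\mu w=F(\tau,w)$. Thus $W(\tau)=w(\tau^n)$ solves the Briot–Bouquet equation in integral form,
$$W(\tau)=n\int_0^1s^{n\mu-1}F(s\tau,W(s\tau))\,ds.$$
For small $\tau_0$, the right side is a contraction on a small ball of continuous functions on $[0,\tau_0]$. It is also a contraction on the corresponding ball of functions continuous on $|\tau|\le\tau_0$ and holomorphic inside. The two fixed points agree on $[0,\tau_0]$. Hence $W$ is analytic, $\xi\in\mathcal P^j$, and $\gamma\in\mathcal P^d$. □

## 6. Structure of optimal controls

### 6.1. The main theorem

**Theorem 6.1.** *Assume (A). Let $\bar w$ be feasible. Suppose either that $\bar w$ is normal and satisfies (2), or that it satisfies (3). Then, after modification on a null set, $\bar u$ is subanalytic, and the following hold.*

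(i) *There are times $0=t_0<\dots<t_N=T$ such that $\bar u$ and $\bar y$ are analytic on each $(t_{i-1},t_i)$. On each side of each $t_i$ they are given by convergent power series in a root of $|t-t_i|$.*

(ii) *For every subanalytic $A\subset\mathbb R^m\times\mathbb R^n$, the set $\{t:\bar w(t)\in A\}$ is a finite union of points and intervals.*

(iii) *The number $N$ can be bounded in terms of $f,\ell,U,T$, the constant $\alpha$ in (3), and a bound for $\|\bar y\|_\infty$ and for the first two derivatives of $\phi,\Phi$ at $\bar\eta$. The number of components in (ii) is bounded in terms of these data and $A$.*

**Proof.** By Lemma 2.2 we may assume (3), and as before $\ell=0$. Consider the curve
$$\gamma(t)=\Big(\bar y(t),\,S(t),\,\int_0^t\bar u\Big),$$
and write $x=(y,R,\zeta)$ for a point of its ambient space. For $(a,x)$ in a large compact box, with $a\in\mathbb R^{n*}$, choose definably
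$$\hat u(a,x)\in\operatorname*{argmin}_{v\in U}\ aRf(v,y).$$
Set $X(a,x)=\big(f(\hat u,y),-Rf_y(\hat u,y),\hat u\big)$ in the box, and $X=0$ outside. We show that $\gamma$ is robust for $X$.

Let $c>0$ be a small constant. For small $r$, take $q$ from Proposition 2.3. Its variation is at most $Cr$, so it lies a.e. within $cr$ of a step function $a$ with at most $C/c+1$ steps. Let $x(t)=(y(t),R(t),\zeta(t))$ be measurable with $|x-\gamma|\le cr$, and put $u=\hat u(a,x)$. If $c$ is small enough, independently of $r$, the function
$$v\mapsto qSf(v,\bar y)-aRf(v,y)$$
is $r$-Lipschitz on $U$. Since $u$ minimizes $aRf(\cdot,y)$, it follows that
$$qS\,[f(u,\bar y)-f(\bar u,\bar y)]\le r|u-\bar u|\quad\text{a.e.}$$
Comparison with (4) gives $\|u-\bar u\|_1\le r$.

By definable choice, we can take $x(t)$ measurable and realizing at least half of the supremum below. Hence
$$\int_0^T\sup_{|x-\gamma(t)|\le cr}|\hat u(a(t),x)-\bar u(t)|\,dt\le2r.$$
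Since $|X(a,x)-\dot\gamma|\le C(|\hat u(a,x)-\bar u|+|x-\gamma|)$, condition (14) holds with radius $cr$. Both $X$ and $L$ depend only on the data listed in (iii). As $\bar u$ is a component of $\dot\gamma$, Theorem 5.3 and Proposition 5.2 give all the assertions. □

**Corollary 6.2.** *Let the control set be $\{g\le0\}$, possibly unbounded, with $f,\ell,g$ analytic and $\phi,\Phi$ of class $C^2$. Let $\bar w$ satisfy the qualification condition [2, (61)] and the bounded strong quadratic growth condition [2, (9)]. Then (i) and (ii) hold. In particular, the set of active control constraints changes finitely many times.*

**Proof.** Take $U=\{g\le0\}\cap B(0,M)$, with a closed ball and $M>\|\bar u\|_\infty$. Growth in $L^2$ implies (2). It remains to check normality.

Let $\mu\in N_K(\Phi(\bar\eta))$ satisfy (1). Let $G'$ be the derivative of $\Phi(\eta)$ with respect to the control and the initial state. Condition [2, (61)] provides a direction that points strictly into the control constraints and the active endpoint inequalities, and lies in the kernel of the equality part of $G'$. By (1), $\mu G'\ge0$ on a neighbourhood of this direction. At the direction itself, this forces the inequality components of $\mu$ to vanish. The equality part of $G'$ is onto, so $\mu=0$. □

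### 6.2. Examples

**Example 6.3 (The exponent 2 is optimal).** Fix a rational $q>2$. Let $T=1$, $x\in\mathbb C$ and $\ddot x=v=v_1+iv_2$. The initial state is fixed and the final state is free. The control is $u=(v,u_3,u_4,u_5)$, and
$$U=\{|v|^q\le u_5\le M,\ \ 0\le u_3,u_4\le M\},\qquad\ell=\tfrac12|x|^2+\tfrac1qu_5+(v_1-u_3+u_4)^2+2u_3u_4 .$$
Put $\lambda=2+\frac4{q-2}+i\omega$. As $\omega$ goes from $0$ to $\infty$, the argument of $(\lambda-1)\lambda(\lambda+1)(\lambda+2)$ goes from $0$ to $2\pi$. Choose $\omega>0$ so that this product is negative.

Set $\bar x=c(1-t)^\lambda$, $\bar v=\ddot{\bar x}$ and $p=|\bar v|^{q-2}\bar v$. Then $p$ is a multiple of $(1-t)^{\lambda+2}$, and $\ddot p=-\bar x$ for a suitable $c>0$. Take the initial state of $\bar x$, a large $M$, and $\bar u=(\bar v,\bar v_1^+,\bar v_1^-,|\bar v|^q)$.

Two integrations by parts show that the first variation of $\int(\frac12|x|^2+\frac1q|v|^q)$ vanishes at $\bar x$. The last two terms of $\ell$ sum to at least $(u_3-v_1^+)^2+(u_4-v_1^-)^2$. Using the uniform convexity of $|v|^q$ and the boundedness of $U$, we obtain
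$$J(w)-J(\bar w)\ge\alpha\|u-\bar u\|_q^q\ge\alpha\|u-\bar u\|_1^q$$
for all feasible $w$. Assumption (A) holds and $\bar w$ is normal. Yet the constraint $u_3\ge0$ switches between active and inactive infinitely often as $t\to1$.

**Example 6.4 (Fractional powers occur).** Let $T=1$, $\dot y=1$, $y(0)=0$, and
$$U=\{u\in[0,2]^3:|u_2^2-u_1^3|\le u_3\},\qquad\ell=(u_1-y)^2+u_3 .$$
On $U$ we have $(u_2-u_1^{3/2})^2\le u_3$. So $\bar u=(t,t^{3/2},0)$ has quadratic growth, even in $L^2$.

**Remark 6.5.** Condition (2) does not imply any growth of the Hamiltonian. For $\dot y=u\in[0,1]$, $y(0)=0$ and $J=y(T)^2$, it holds at $\bar u=0$, while the Hamiltonian vanishes identically. This is why the feedback law in Definition 5.1 is allowed to depend on $r$.

**Remark 6.6.** Growth at a weak minimum is not enough. For $\ell=(u^2-1)^2$ and $U=[-2,2]$, every measurable control with values $\pm1$ has quadratic growth in an $L^\infty$ neighbourhood. Nor can normality be dropped from the first alternative in Theorem 6.1. If we add to Example 6.3 the constraint $J(w)\le J(\bar w)$, written as a final-state constraint, then $\bar w$ is the only feasible point and (2) holds trivially.
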